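# Sharp Error Estimates for Neural Network-based High-index Saddle Dynamics with Inaccurate Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural network-based high-index saddle dynamics (NN-HiSD) method is steered by the Hessian of a network that is trained only on energies and forces. We ask whether this training determines where a search goes. Let $\eta$ and $A\ge1$ bound the $L^2$ errors of the force and of the Hessian. When the search directions relax at a finite rate, we prove that the trajectory error, averaged over initial states, is $O(A\eta^{1/3-\varepsilon})$ for every $\varepsilon>0$, in every dimension and for every saddle index. The connections of a solution landscape can therefore be recovered even if the Hessians do not converge. We construct tanh networks with mean error at least of order $A\eta^{1/3}$, so the exponents are sharp. With exact eigenvectors the conclusion fails: for every energy, surrogates with arbitrarily small $H^2$ error prevent all small-step searches from crossing a prescribed regular energy level.

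## 1. Introduction

Saddle points organize the transitions between the states of a physical or chemical system. The high-index saddle dynamics (HiSD) [17], which extends the gentlest ascent dynamics [7], computes saddle points of a prescribed index. Repeated downward and upward searches then produce the solution landscape [16]. When the energy is expensive or unknown, a surrogate takes its place. Gaussian processes were used for this purpose in [9, 18]. Liu, Zhang and Zhao [12] introduced the NN-HiSD method, in which a network is fitted to energies, and optionally forces, and is then differentiated twice.

However, the loss of [12] contains no second derivatives, whereas its convergence theorem assumes small errors in three derivatives and a starting point near the target. The arrows of a solution landscape come from trajectories that start far from their targets, and curvature errors of learned potentials have been observed to redirect saddle searches [14]. The available theory does not bridge this gap. The results for inexact or relaxed eigenvectors in [6, 13, 15] are local. The closest work is that of Zhang, Zhang and Zheng [19], who incorporate probabilistic bounds on the model error into the conventional error analysis of HiSD. A Gronwall argument, applied with the Hessian of the network, is informative only if that Hessian is accurate.

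In this paper, we ask whether a small training loss forces the searches on the surrogate to follow the true ones, even when the Hessian is wrong by an amount of order one or larger. The answer depends on how the directions are computed.

- If they relax at a finite rate, the worst-case mean trajectory error is $A\eta^{1/3}$, up to a factor $\eta^{-\varepsilon}$ (Theorems 3.8 and 4.1). In terms of the energy loss $\mathcal L_1$, it is $A^{7/6}\mathcal L_1^{1/6}$.
- If they are exact eigenvectors, an arbitrarily small loss can destroy all connections to saddle points at other energy levels (Theorem 4.3).

Thus, on the same network, relaxing the eigenvectors can recover a landscape that solving for them exactly cannot.

The reason is that the relaxation equation is linear in the Hessian, and that trajectories with different directions cross an oscillation of the error at different angles. This is the velocity averaging mechanism of kinetic theory [8], which underlies the weak stability of Vlasov equations [5]. Champagnat and Jabin [3] exploited oscillations along trajectories for Hamiltonian flows. We also borrow averaged fields from [2] and accelerator modes from [4]. For HiSD there are two additional difficulties: the Jacobian of the flow depends on the uncontrolled Hessian, and the map from directions to velocities is degenerate.

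Section 2 recalls the method. Section 3 proves the error estimate, Section 4 contains the two constructions, and Section 5 concludes.

## 2. Neural Network-based High-index Saddle Dynamics Method

Let $\Omega\subset\mathbb R^d$ be a bounded convex open training region, let $E$ be smooth near $\overline\Omega$, and put $g=\nabla E$. We fix $d\ge2$ and $1\le k\le d-1$; the cases $k=0,d$ are gradient flows. For $\beta,\gamma>0$ and orthonormal $v_1,\dots,v_k$, the index-$k$ saddle dynamics is

$$
\dot x=-\beta\Big(I-2\sum_{i=1}^kv_iv_i^\top\Big)\nabla E(x),\qquad
\dot v_i=-\gamma\Big(I-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\Big)\nabla^2E(x)v_i .
$$

With $P=\sum_iv_iv_i^\top$ and $Q=I-P$, the state $z=(x,P)$ satisfies the closed system

$$
\dot z=V_E(z):=\Big(\beta(2P-I)\nabla E(x),\ -\gamma\big[Q\nabla^2E(x)P+P\nabla^2E(x)Q\big]\Big).\tag{2.1}
$$

Here $P$ belongs to the Grassmannian $\mathcal G$ of orthogonal projections of rank $k$, with invariant probability measure $dP$. We use $dz=dx\,dP$ and Euclidean distances. The flow of (2.1) is denoted by $\Phi_t$, and its position component by $X_t$.

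The schemes with exact eigenvectors have the form

$$
x^{(n+1)}=x^{(n)}+\theta_n(x^{(n)}-x^{(n-1)})+h(2P^{(n)}-I)\nabla E(w^{(n)}),\qquad x^{(-1)}=x^{(0)},\tag{2.2}
$$

where $P^{(n)}$ projects onto eigenvectors for the $k$ smallest eigenvalues of $\nabla^2E(x^{(n)})$. The plain and heavy-ball schemes use $w^{(n)}=x^{(n)}$. Nesterov's scheme uses $w^{(n)}=x^{(n)}+\theta_n(x^{(n)}-x^{(n-1)})$.

NN-HiSD replaces $E$ by a network $E_{NN}=E+E_\delta$, trained with the losses

$$
\mathcal L_1=\|E_\delta\|_{L^2(\Omega)},\qquad \mathcal L_2=\|\nabla E_\delta\|_{L^2(\Omega)}.
$$

The solution landscape has an arrow from $\hat x$ to $x^*$ when a search launched near the critical point $\hat x$ ends at $x^*$.

## 3. Error Analysis of Neural Network-based High-index Saddle Dynamics Method

We compare (2.1) for $E$ and for $E_{NN}$ under two assumptions.

**Assumption 3.1.** The set $K\subset\Omega\times\mathcal G$ is compact, $g(x)\ne0$ for $(x,P)\in K$, and $X_t(z)\in\Omega$ for $z\in K$ and $0\le t\le T$.

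**Assumption 3.2.** The surrogate is smooth, and for some $0<\eta\le1\le A$,

$$
\|\nabla E_\delta\|_{L^2(\Omega)}\le\eta,\qquad \|\nabla^2E_\delta\|_{L^2(\Omega)}\le A .
$$

**Remark 3.3.** No pointwise bound and no bound on third derivatives is imposed. Up to a constant depending on $E$, one may take $A=1+\|\nabla^2E_{NN}\|_{L^2(\Omega)}$. This quantity can be monitored or penalized without Hessian data.

Let $\tilde z(t)=(\tilde x(t),\tilde P(t))$ be the surrogate trajectory from $z$. Its error is

$$
D(z)=\min\Big\{1,\ \sup_{0\le t\le T}|\tilde z(t)-\Phi_t(z)|\Big\},
$$

with $D(z)=1$ if it leaves $\Omega$ by time $T$. We write $\langle\cdot\rangle=\int_K\cdot\,dz$, and $\|\cdot\|$ for $L^2$ norms. Constants in $\lesssim$ may depend on $E,\Omega,K,T,d,k,\beta,\gamma,\varepsilon$, but not on the surrogate. The notation $a\lessapprox b$ means $a\lesssim\eta^{-\varepsilon}b$ for every $\varepsilon>0$. Since $D\le1$, we may assume that $\eta$ is small and $A\eta^{1/3}\le1$.

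The set $\{g=0\}\times\mathcal G$ is invariant. Hence $\bigcup_{0\le t\le T}\Phi_t(K)$ has a compact neighborhood $K_1\subset\Omega\times\mathcal G$ on which $g\ne0$. Subtract from $E_\delta$ its mean, and multiply $E$ and $E_\delta$ by a fixed cutoff equal to one near the projection of $K_1$. By Poincaré's inequality, we may thus assume that both belong to $C_c^\infty(\mathbb R^d)$, with $\|\nabla E_\delta\|\lesssim\eta$ and $\|\nabla^2E_\delta\|\lesssim A$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. We say that a real Schwartz function $f$ has *frequency* $\lambda\ge1$ if $\hat f$ is supported in $\lambda/2\le|\xi|\le2\lambda$. We first show that such functions average out along true trajectories.

**Lemma 3.4.** *If $f$ has frequency $\lambda$ and $J\subset[0,1]$ is an interval with $|J|\le\lambda^{-1/3}$, then*

$$
\int_{K_1}\Big|\int_Jf(X_t(z))\,dt\Big|^2dz\lesssim\lambda^\varepsilon|J|\min\{|J|,\lambda^{-1}\}\|f\|^2 .
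$$

**Proof.** The bound $|J|^2\|f\|^2$ follows from Cauchy–Schwarz and a change of variables. We may therefore take $\varepsilon$ small and $\lambda$ large, and prove the bound $\lambda^{C\varepsilon-1}|J|\|f\|^2$.

Almost everywhere, $\mathbf 1_J$ is a sum of smooth bumps on subintervals whose lengths decrease geometrically toward the endpoints. By the triangle inequality, it suffices to replace $\mathbf 1_J$ by a bump $\psi$ supported in $J$ with $|\psi^{(n)}|\lesssim|J|^{-n}$. Choose a smooth compactly supported $\chi\ge\mathbf 1_{K_1}$ with $g\ne0$ on its support. Then

$$
\int\chi\Big|\int\psi(t)f(X_t)\,dt\Big|^2dz
=\int\psi(t)\Big[\iint\psi(t+u)\chi_t(z)f(x)f(X_u(z))\,dz\,du\Big]dt,
$$

where $\chi_t\,dz$ is the image of $\chi\,dz$ under $\Phi_t$. The functions $\chi_t$ are uniformly smooth and supported in a fixed compact set on which $g\ne0$. We must bound the bracket by $\lambda^{C\varepsilon-1}\|f\|^2$.

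This is immediate for the range $|u|\lesssim\lambda^{4\varepsilon-1}$. Split the rest smoothly into $O(\log\lambda)$ pieces $|u|\sim s$, where $\lambda^{4\varepsilon-1}\lesssim s\lesssim|J|$. Each piece equals

$$
\iint f(x)q(x,\xi)\hat f(\xi)\,d\xi\,dx,\qquad q(x,\xi)=\iint c(x,P,u)e^{i\xi\cdot X_u(x,P)}\,dP\,du,
$$

where $|\partial_u^n\partial_{x,P}^\alpha c|\lesssim s^{-n}$. Taylor's formula gives

$$
X_u=x+u\beta(2P-I)g(x)+u^2b(x,P,u)
$$

with $b$ smooth. Set

$$
\nu=\frac{\xi}{|\xi|},\quad \hat g=\frac g{|g|},\quad \vartheta=\nu\cdot(2P-I)\hat g,\quad m=|P\hat g|^2+|P\nu|^2,\quad r=\lambda^\varepsilon(\lambda s)^{-1/2}.
$$

Then $r\lesssim\lambda^{-\varepsilon}$, and $s\lesssim\lambda^{-\varepsilon}r$ because $\lambda s^3\lesssim1$.

Tangent vectors to $\mathcal G$ have the form $B+B^\top$ with $B=QBP$. Hence $|\nabla_P\vartheta|^2$ is a constant multiple of

$$
|Q\nu\otimes P\hat g+Q\hat g\otimes P\nu|^2
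=m-2|P\hat g|^2|P\nu|^2+2(\nu\cdot P\hat g)(\nu\cdot P\hat g-\vartheta)
\ge m-\frac{m^2}2-m|\vartheta| .
$$

Using this for $m\le1$, and exchanging $P$ and $Q$ otherwise, we obtain

$$
|\nabla_P\vartheta|^2\gtrsim\min\{m,2-m\}\qquad\text{if }|\vartheta|\le\tfrac14.\tag{3.1}
$$

Put $\zeta_0=\zeta(8\vartheta)$, $\zeta_1=\zeta(m/r^2)$ and $\zeta_2=\zeta((2-m)/r^2)$. We split the amplitude according to

$$
1=(1-\zeta_0)+\zeta_0(1-\zeta_1-\zeta_2)+\zeta_0\zeta_1+\zeta_0\zeta_2 .
$$

In the first term, $|\partial_u(\xi\cdot X_u)|\gtrsim\lambda$, so each integration by parts in $u$ gains $(\lambda s)^{-1}\lesssim\lambda^{-4\varepsilon}$. In the second, (3.1) and $s\ll r$ give $|\nabla_P(\xi\cdot X_u)|\gtrsim\lambda sr$. Higher $P$-derivatives of the phase are $O(\lambda s)$, and each derivative of the amplitude costs $r^{-1}$. Each integration by parts in $P$ therefore gains $(\lambda sr^2)^{-1}=\lambda^{-2\varepsilon}$. These two parts of $q$ are $O(\lambda^{-N})$ for every $N$, and contribute $O(\lambda^{d/2-N}\|f\|^2)$.

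In the third term, $|P\hat g|,|P\nu|\lesssim r$, and so $|\nu\cdot\hat g|\le\frac12$. The range of a uniformly random $P$ contains a uniformly random unit vector. That vector must be orthogonal, up to $O(r)$, to both $\hat g$ and $\nu$, so the relevant $P$ have measure $O(r^2)$. Write

$$
\xi\cdot X_u=\xi\cdot Y_u(x)+\Psi,\qquad Y_u(x)=x-u\beta g(x),\qquad\Psi=2u\beta\,(P\xi)\cdot g(x)+u^2\xi\cdot b .
$$

The function $\Psi$ is linear in $\xi$. On the support, $|\partial_x^\alpha\Psi|\lesssim\lambda sr\lesssim\lambda^\varepsilon/s$ and $|\partial_x^\alpha\nabla_\xi\Psi|\lesssim s$. Derivatives of the cutoffs cost $r^{-1}\lesssim s^{-1}$ in $x$ and $(\lambda r)^{-1}\lesssim s$ in $\xi$. After inserting a cutoff to $|\xi|\sim\lambda$, the symbol $p_u=\int c\,\zeta_0\zeta_1e^{i\Psi}dP$ thus satisfies

$$
|\partial_x^\alpha\partial_\xi^{\alpha'}p_u|\lesssim r^2(\lambda^\varepsilon/s)^{|\alpha|}s^{|\alpha'|}.
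$$

The maps $Y_u$ are diffeomorphisms, with uniform bounds on their derivatives and those of their inverses. Use $Y_u(x)/s$ and $s\xi$ as new variables. The Calderón–Vaillancourt theorem [1] bounds the $L^2$ norm of a pseudodifferential operator by the suprema of finitely many derivatives of its symbol. It shows that $f\mapsto\int e^{i\xi\cdot Y_u}p_u\hat f\,d\xi$ has norm $O(r^2\lambda^{C\varepsilon})$. Integration in $u$ gives $sr^2\lambda^{C\varepsilon}=\lambda^{(C+2)\varepsilon-1}$.

The fourth term is the same, with $Q$ in place of $P$ and $Y_u=x+u\beta g$. ∎

We also need this estimate for curves close to a true trajectory. For a fixed $C_0$, define

$$
W(t,y,z)=\int_0^tf(X_u(z)+y)\,du,\qquad
M_sf(z)=\sup_{0\le t\le s,\ |y|\le C_0/\lambda}\big(|W|+\lambda^{-1}|\nabla_yW|\big).
$$

**Corollary 3.5.** *If $f$ has frequency $\lambda$ and $s\le\lambda^{-1/3}$, then*

$$
\|M_sf\|_{L^2(K_1)}^2\lesssim\lambda^\varepsilon s\min\{s,\lambda^{-1}\}\|f\|^2 .
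$$

**Proof.** By the binary expansion of $t/s$,

$$
\sup_{t\le s}|W(t,0,z)|\le\sum_{j\ge0}\Big(\sum_{|J|=2^{-j}s}\Big|\int_Jf(X_u(z))\,du\Big|^2\Big)^{1/2},
$$

where $J$ runs over dyadic subintervals of $[0,s]$. Lemma 3.4 gives the required bound for this expression, with a harmless factor $\log(2+\lambda)$. For the supremum in $y$, use Sobolev embedding in the variable $\lambda y$ on a fixed ball, and apply the same bound to $\lambda^{-|\alpha|}\partial^\alpha f(\cdot+y)$ for $|\alpha|\le d+1$. These functions have frequency $\lambda$ and norm $O(\|f\|)$. ∎

We now turn to the surrogate trajectories. Let $V^P$ denote the second component of (2.1), and put

$$
H_1(t)=\int_0^t|\nabla E_\delta(\tilde x)|\,du,\qquad
H_2(t)=\int_0^t\big(V^P_{E_\delta},\ \operatorname{div}V_{E_\delta}\big)(\tilde z)\,du .
$$

Let $S=S(z)$ be the first time in $[0,T]$ at which $H_1+|H_2|$ reaches a small constant $\rho$, with $S=T$ if there is none. From now on, both functions are frozen after time $S$.

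Since $V_{E_{NN}}=V_E+V_{E_\delta}$ and $V_E$ is Lipschitz, Gronwall's inequality gives

$$
|\tilde z(t)-\Phi_{t-t_0}(\tilde z(t_0))|\lesssim\operatorname{osc}_{[t_0,t]}H_1+\operatorname{osc}_{[t_0,t]}H_2\qquad(0\le t_0\le t\le S).\tag{3.2}
$$

We fix $\rho$ so that $\tilde z(t)\in K_1$ for $t\le S$. Whether or not $S<T$,

$$
D\lesssim H_1(T)+\operatorname{osc}_{[0,T]}H_2.\tag{3.3}
$$

The last component of $H_2$ controls the logarithm of the Jacobian of the surrogate flow. A change of variables therefore gives

$$
\big\langle\mathbf 1_{t\le S}\,F(\tilde z(t))\big\rangle\lesssim\int_{K_1}F\,dz\qquad\text{for all }F\ge0.\tag{3.4}
$$

Every component of $H_2$, including the divergence, is a finite sum of terms

$$
H[f](t)=\int_0^{\min\{t,S\}}\varphi(\tilde P)f(\tilde x)\,du,
$$

where $f=\partial_{ij}E_\delta$ and $\varphi$ is a fixed smooth function on $\mathcal G$.

A *family* $\mathcal J$ assigns measurably to each $z\in K$ finitely many nonoverlapping dyadic subintervals of $[0,T]$. Its *size* is $\langle\#\mathcal J\rangle$, and we write

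$$
\operatorname{Osc}_{\mathcal J}H=\Big\langle\sum_{J\in\mathcal J}\operatorname{osc}_JH\Big\rangle .
$$

For a given trajectory, call a dyadic interval $J$ *$\lambda$-good* if

$$
|J|\le\lambda^{-1/3},\qquad \operatorname{osc}_JH_1\le\lambda^{-1},\qquad \operatorname{osc}_JH_2\le(\lambda|J|)^{-1}.\tag{3.5}
$$

Dyadic subintervals of good intervals are good. For a fixed surrogate, all sufficiently short intervals are good, uniformly in $z$. The maximal good intervals therefore partition $[0,T]$ and form a family of finite size $N_\lambda$.

**Lemma 3.6.** *If $f$ has frequency $\lambda$ and $\mathcal J$ has size $n$, then*

$$
\operatorname{Osc}_{\mathcal J}H[f]\lesssim\lambda^\varepsilon\Big(\lambda^{-1/3}+\sqrt{(n+N_\lambda)/\lambda}\Big)\|f\| .
$$

**Proof.** Replace each member of $\mathcal J$ that is not good by the maximal good intervals inside it. The new family has size at most $n+N_\lambda$, and the sum of oscillations does not decrease.

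Let $J=[t_0,t_0+s]$ be good, with $t_0<S$. Put $z_J=\tilde z(t_0)$ and $y(t)=\tilde x(t_0+t)-X_t(z_J)$ for $0\le t\le\min\{s,S-t_0\}$. By (2.1), (3.2) and (3.5),

$$
\int|\dot y|\,dt\lesssim s\operatorname{osc}_JH_2+\operatorname{osc}_JH_1\le2/\lambda .
$$

This determines $C_0$. The chain rule gives

$$
\int_0^tf(\tilde x(t_0+u))\,du=W(t,y(t),z_J)-\int_0^t\nabla_yW(u,y(u),z_J)\cdot\dot y(u)\,du=O(M_sf(z_J)).
$$

On $J'=J\cap[0,S]$, the oscillation of $\varphi(\tilde P)$ is $O(s+\min\{1,(\lambda s)^{-1}\})$. Since $\sqrt s\min\{1,(\lambda s)^{-1}\}\le\lambda^{-1/2}$, we get

$$
\operatorname{osc}_JH[f]\lesssim M_sf(z_J)+\lambda^{-1/2}\Big(\int_{J'}f(\tilde x)^2dt\Big)^{1/2}+\lambda^{-1/3}\int_{J'}|f(\tilde x)|\,dt .
$$

By (3.4) and Corollary 3.5, the sum over all dyadic intervals of length at most $\lambda^{-1/3}$ that start before $S$ satisfies

$$
\Big\langle\sum_JM_{|J|}f(z_J)^2\Big\rangle\lesssim\lambda^\varepsilon\sum_s\min\{s,\lambda^{-1}\}\|f\|^2\lesssim\lambda^{2\varepsilon-1}\|f\|^2 .
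$$

Sum the bound for $\operatorname{osc}_JH[f]$ over the new family and integrate in $z$. Cauchy–Schwarz in $(z,J)$ for its first two terms, together with (3.4), proves the lemma. ∎

Very high frequencies are treated by the classical decomposition of [8]. Let $\Lambda$ be the smallest power of two with $\Lambda\ge\eta^{-5d-7}$.

**Lemma 3.7.** *If $f$ is a Schwartz function, $\|f\|\lesssim A$, and $\hat f$ is supported in $|\xi|\ge\Lambda$, then every family of size $n$ satisfies*

$$
\operatorname{Osc}_{\mathcal J}H[f]\lesssim A\eta(1+\sqrt n).
$$

**Proof.** Let $\tilde g=\nabla E_{NN}$, and let $0<c_1\le|g|\le C_1$ on $K_1$. Choose a smooth function $\Theta(\tilde g,P)\in[0,1]$, with first derivatives $O(\eta^{-1})$ in its two arguments, that is

- equal to one where $c_1/2\le|\tilde g|\le2C_1$ and $|P\tilde g|,|Q\tilde g|\ge2\eta$;
- supported where $c_1/4\le|\tilde g|\le3C_1$ and $|P\tilde g|,|Q\tilde g|\ge\eta$.

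At points with $|\nabla E_\delta|\le c_1/2$, the set of $P$ with $\Theta\ne1$ has measure $O(\eta)$. Hence

$$
\int_{K_1}(1-\Theta)|f|\,dz\lesssim\int_\Omega|f|(\eta+|\nabla E_\delta|)\,dx\lesssim A\eta .
$$

Let $\omega=(2P-I)\tilde g/|\tilde g|$ be the direction of motion. For fixed $x$, its law is invariant under orthogonal maps fixing $\tilde g$, and $|P\tilde g|^2/|\tilde g|^2$ has the Beta$(k/2,(d-k)/2)$ law. The density of $\omega$ on the sphere is thus a constant times

$$
(|P\tilde g|/|\tilde g|)^{k+1-d}\,(|Q\tilde g|/|\tilde g|)^{1-k},
$$

which is $O(\eta^{-2d})$ on $\operatorname{supp}\Theta$. Evaluating a function of $(x,\omega)$ on this support therefore multiplies its $L^2$ norm by at most $C\eta^{-d}$.

Put $\sigma=\eta^{2d+2}$ and $\nu=\xi/|\xi|$, and write $f=f_0+\omega\cdot\nabla_xU$, where

$$
\hat f_0=\zeta(\nu\cdot\omega/\sigma)\hat f,\qquad \hat U=\frac{1-\zeta(\nu\cdot\omega/\sigma)}{i\xi\cdot\omega}\hat f .
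$$

Plancherel's theorem and $A\le\eta^{-1}$ give, in $L^2(\mathbb R^d\times\mathbb S^{d-1})$,

$$
\|f_0\|\lesssim A\sqrt\sigma=A\eta^{d+1},\qquad\|U\|+\|\nabla_\omega U\|\lesssim\frac A{\Lambda\sigma^2}\le\eta^{d+2}.
$$

Along a trajectory let $w(t)=\Theta\varphi U/(\beta|\tilde g|)$. On $\operatorname{supp}\Theta$, the time derivatives of $\tilde g$, $\tilde P$ and $\omega$ are $O(1+|\nabla^2E_\delta|)$. Thus $\varphi f=\dot w+R$, with

$$
|R|\lesssim(1-\Theta)|f|+\mathbf 1_{\operatorname{supp}\Theta}\Big[|f_0|+\eta^{-1}(1+|\nabla^2E_\delta|)(|U|+|\nabla_\omega U|)\Big].
$$

By (3.4) and Cauchy–Schwarz,

$$
\Big\langle\int_0^S|R|\,dt\Big\rangle\lesssim A\eta,\qquad\Big\langle\int_0^S|w|^2dt\Big\rangle^{1/2}\lesssim\eta^2 .
$$

For any $a>0$, the oscillation of $w$ on an interval is at most $2a+\int|\dot w|\mathbf 1_{|w|>a}\,dt$. Moreover, $|\dot w|\mathbf 1_{|w|>a}\lesssim|f||w|/a+|R|$. It follows that

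$$
\operatorname{Osc}_{\mathcal J}H[f]\lesssim an+A\eta^2/a+A\eta .
$$

For $n>0$, take $a=\eta/\sqrt n$. The case $n=0$ is trivial. ∎

The main estimate follows because the numbers $N_\lambda$ are in turn controlled by oscillations.

**Theorem 3.8.** *Under Assumptions 3.1 and 3.2, for every $\varepsilon>0$ there is a constant $C$, independent of the surrogate, such that*

$$
\int_KD(z)\,dz\le CA\eta^{1/3-\varepsilon}.\tag{3.6}
$$

*If the bound on the force error is replaced by $0<\mathcal L_1\le1$, then*

$$
\int_KD(z)\,dz\le CA^{7/6}\mathcal L_1^{1/6-\varepsilon}.\tag{3.7}
$$

**Proof.** Decompose each $\partial_{ij}E_\delta$ into a part with spectrum in $|\xi|\le1$, Littlewood–Paley pieces of frequencies $\lambda=1,2,4,\dots,\Lambda$, and a part with spectrum in $|\xi|\ge\Lambda$. The first part has norm $O(\eta)$, so by (3.4) it contributes $O(\eta)$ to any $\operatorname{Osc}_{\mathcal J}$. The piece of frequency $\lambda$ has norm $O(A_\lambda)$, where

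$$
A_\lambda=\min\{A,\lambda\eta\},\qquad A_\lambda\lambda^{-\theta}\le A^{1-\theta}\eta^\theta\quad(0\le\theta\le1).\tag{3.8}
$$

Define the finite quantities

$$
B=\sqrt{A\eta},\qquad\Gamma=A\eta^{1/3}+\max_{\lambda\le\Lambda}A_\lambda\sqrt{N_\lambda/\lambda}.
$$

The factors $\Lambda^\varepsilon$ and $\log\Lambda$ are absorbed by $\lessapprox$. Lemmas 3.6 and 3.7 and (3.8) give, for every family of size $n$,

$$
\operatorname{Osc}_{\mathcal J}H_2\lessapprox\Gamma+B\sqrt n.\tag{3.9}
$$

Fix $\lambda$. Let $n_s$ be the size of the family of dyadic intervals of length $s$ that violate the last condition in (3.5). Applying (3.9) to this family gives $n_s/(\lambda s)\lessapprox\Gamma+B\sqrt{n_s}$, and hence

$$
n_s\lessapprox\lambda s\Gamma+(\lambda sB)^2 .
$$

Let $n_s'$ be the corresponding size for the second condition. By Cauchy–Schwarz and (3.4),

$$
n_s'\le\lambda^2\Big\langle\sum_{|J|=s}(\operatorname{osc}_JH_1)^2\Big\rangle\lesssim\lambda^2\eta^2s .
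$$

Both sizes are also $O(1/s)$. A maximal good interval is either $[0,T]$ or has a parent that violates (3.5), and only $O(\lambda^{1/3})$ dyadic intervals violate the first condition. For dyadic $s$ and $j=1,2$, we have $\sum_s\min\{s^{-1},as^j\}\lesssim a^{1/(j+1)}$. Therefore

$$
N_\lambda\lessapprox\lambda^{1/3}+(\lambda\Gamma)^{1/2}+(\lambda B)^{2/3}+\lambda\eta .
$$

Insert this into the definition of $\Gamma$ and use (3.8):

$$
\begin{aligned}
\Gamma&\lessapprox A\eta^{1/3}+A^{2/3}\eta^{1/3}+A^{3/4}\eta^{1/4}\Gamma^{1/4}+A^{5/6}\eta^{1/6}B^{1/3}+A\eta^{1/2}\\
&\lesssim A\eta^{1/3}+(A\eta^{1/3})^{3/4}\Gamma^{1/4}.
\end{aligned}
$$

Thus $\Gamma\lessapprox A\eta^{1/3}$. Now (3.6) follows from (3.3), from $\langle H_1(T)\rangle\lesssim\eta$, and from (3.9) with $\mathcal J=\{[0,T]\}$.

Finally, interpolation on $\Omega$ gives $\|\nabla E_\delta\|_{L^2(\Omega)}\le C\sqrt{A\mathcal L_1}$. If this bound is at most one, use it as $\eta$ in (3.6). Otherwise (3.7) follows from $D\le1$. ∎

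The theorem applies to the arrows of a solution landscape. Let $x^*\in\Omega$ be a nondegenerate index-$k$ saddle point, and let $P^*$ project onto the negative eigenspace of $\nabla^2E(x^*)$. The equilibrium $z^*=(x^*,P^*)$ of (2.1) is asymptotically stable [15, Theorem 4.2]. Its basin, the set of states whose trajectories stay in $\Omega$ and converge to $z^*$, is therefore open, and the convergence is uniform on compact subsets.

**Corollary 3.9.** *Let $K$ be a compact subset of this basin, of positive measure, on which $g\ne0$. For every neighborhood $\mathcal U$ of $z^*$ there is a time $T$ such that, under Assumption 3.2, the surrogate search from a uniformly random state in $K$ lies in $\mathcal U$ at time $T$ with probability at least $1-CA\eta^{1/3-\varepsilon}$.*

**Proof.** Choose $T$ so that $\Phi_T(K)$ lies in the interior of $\mathcal U$. Apply Markov's inequality to (3.6). ∎

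For a landscape built from finitely many searches, take a small ball $K$ around each initial state and use a union bound. With high probability, every randomized search then reaches a prescribed neighborhood of its true target, where a local method can take over.

## 4. Examples

Both constructions are exact. They can be realized by networks because tanh networks approximate any smooth function in $C^m$ on compact sets, for every $m$ [10].

### 4.1. Surrogates Attaining the Error Bound

We arrange many small impulses so that they all turn the search directions the same way. The mechanism is that of the accelerator modes of the standard map [4].

**Theorem 4.1.** *Let $E=-x_1$ on $\Omega=(-10,10)^d$. For all $d,k,\beta,\gamma$ there are $K,T$ satisfying Assumption 3.1, and $c,C>0$, with the following property. Whenever $A\ge1$ and $0<A\eta^{1/3}\le c$, some tanh network satisfies*

$$
\mathcal L_1\le C\eta^2/A,\qquad\mathcal L_2\le C\eta,\qquad\|\nabla^2E_\delta\|_{L^2(\Omega)}\le CA,
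$$

*and has $D\ge cA\eta^{1/3}$ on a subset of $K$ of measure at least $c$.*

**Proof.** Where $E_\delta=0$, the projection $P$ is constant and $x$ has velocity $a(P)=\beta(I-2P)e_1$. Let $e_*=(e_1+e_2)/\sqrt2$. Choose $P_0$ whose range contains $e_1-e_*$ and is orthogonal to $e_1+e_*$, so that $a(P_0)=\beta e_*$. Near $P_0$ define the slope $p=a_2/a_1$ and

$$
\mu(P)=\mu_0\beta\gamma\,p(1+p^2)/a_1^2,
$$

where $\mu_0>0$ is fixed by $\mu(P_0)=1$. With $c_0$ small, take

$$
K=[-2,-1]\times[0,1]^{d-1}\times\{|P-P_0|\le c_0\},\qquad T=6/\beta .
$$

Set $\ell=\eta/A$, $\kappa=\eta^{2/3}$, $\tau=\ell/\kappa$ and $N=\lfloor1/\tau\rfloor$. Then

$$
\tfrac12A\eta^{1/3}\le N\kappa\le A\eta^{1/3}.
$$

Let $\psi$ be smooth and even, with integral one and support in $[-\frac1{20},\frac1{20}]$. Let $U$ be smooth and $1$-periodic, with $U''(y)=-\mu_0(1-y)$ for $|y|\le\frac14$. Define

$$
E_\delta(x)=\ell\kappa\sum_{n=1}^N\psi\Big(\frac{x_1-n\tau}\ell\Big)U\Big(\frac{x_2}\ell\Big).
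$$

This function is supported in $N$ disjoint slabs, whose total volume in $\Omega$ is $O(N\ell)=O(\kappa)$. Hence $\|\nabla^jE_\delta\|_{L^2(\Omega)}\lesssim\kappa^{3/2}\ell^{1-j}$, which gives the three stated bounds.

*Crossing one slab.* Suppose that a trajectory arrives at slab $n$ with $P$ near $P_0$. Suppose also that its incoming straight line meets $x_1=n\tau$ at $x_2=\ell y$, where $|y|\le\frac18$ modulo one. The crossing takes time $O(\ell)$. During it, $P$ and the velocity change by $O(\kappa)$, and the path stays within $O(\ell\kappa)$ of that line. We may therefore integrate the Hessian along the line, with error $O(\kappa^2)$.

Put $\xi=e_2-pe_1$. Integrating by parts in the entries containing $\psi'$ and $\psi''$, we find

$$
\int\nabla^2E_\delta\,dt=\frac\kappa{a_1}\xi\xi^\top\int\psi(s)U''(y+ps)\,ds+O(\kappa^2)=-\frac{\kappa\mu_0(1-y)}{a_1}\xi\xi^\top+O(\kappa^2).
$$

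Writing $+$ for values after the crossing, we obtain

$$
P^+-P=\frac{\gamma\kappa\mu_0(1-y)}{a_1}\big(Q\xi\xi^\top P+P\xi\xi^\top Q\big)+O(\kappa^2).
$$

The differential of $p$ is $dp=-2\beta\,\xi\cdot(dP)e_1/a_1$. Since $\xi\cdot a=0$, we have $\xi\cdot Pe_1=\xi\cdot Qe_1=-p/2$. Consequently,

$$
p^+-p=\kappa\mu(P)(1-y)+O(\kappa^2).\tag{4.1}
$$

This calculation also shows that $dp\ne0$ near $P_0$. The phase at the next slab is $y^+=y+p^+/\kappa+O(\kappa)$ modulo one.

*Accumulating the impulses.* Introduce $q=p/\kappa$ and $Y=y-1+1/\mu$, both modulo one. If they have small representatives, then (4.1) and $\mu^+=\mu+O(\kappa)$ give representatives

$$
q^+=q-\mu Y+O(\kappa),\qquad Y^+=Y+q^+ +O(\kappa).
$$

The linear part preserves the norm

$$
|(Y,q)|_\mu=(\mu Y^2-\mu Yq+q^2)^{1/2},
$$

which is uniformly equivalent to the Euclidean norm for $\mu$ near one. As long as $|(Y,q)|_\mu$ and $|P-P_0|$ are at most $2c_0$, each therefore increases by $O(\kappa)$ per slab.

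Suppose both are at most $c_0$ at the first slab. If $c$ is small, then $N\kappa\le c$ keeps them below $2c_0$ through all $N$ slabs. At each slab,

$$
p^+-p=\kappa(1-\mu Y)+O(\kappa^2)\ge\kappa/2 .
$$

The trajectory crosses all slabs before time $T$ and remains in $\Omega$. Since $p$ is constant on the true trajectory, $D\gtrsim N\kappa\gtrsim A\eta^{1/3}$.

*Measuring the initial states.* It suffices that $q$ and $Y$ lie within $c_0/4$ of integers at the first slab. Because $dp\ne0$ and $\kappa$ is small, the condition on $q$ holds on a set of $P$ whose measure is bounded below. For each such $P$ and each $x_1$, the variable $Y$ equals $x_2/\ell$ plus a constant. Its condition thus holds on a fixed fraction of $x_2\in[0,1]$.

A sufficiently accurate $C^2$ approximation by a tanh network preserves all these estimates, by continuous dependence of trajectories on the vector field. ∎

Both (3.6) and (3.7) are therefore sharp up to $\varepsilon$. In particular, errors of order one can persist as $\eta\to0$ when $A$ grows like $\eta^{-1/3}$, but not when it grows like a smaller power.

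**Remark 4.2.** The average over initial states is necessary. Take $A\eta^{1/3}=c$, select one deflected trajectory, and cut $E_\delta$ off at scale $\ell$ around its $N$ crossings. This trajectory is unchanged, while $\|E_\delta\|_{H^2}^2\lesssim N\kappa^2\ell^{d-2}\to0$ as $\eta\to0$.

### 4.2. Barriers for Exact Eigenvectors

Levitt and Ortner [11] showed that saddle dynamics with exact eigenvectors can fail to converge on particular energies. Here we show that a small surrogate error can obstruct it on every energy.

**Theorem 4.3.** *Suppose that $g\ne0$ on $\{E=E_0\}\cap\overline\Omega$, and let $\bar\theta<1$. There is $c>0$ such that, for every small $\ell$, some tanh network satisfies on $\Omega$*

$$
\|\nabla^jE_\delta\|_{L^\infty}\lesssim\ell^{2-j}\quad(j=0,1,2),\qquad\|\nabla^2E_\delta\|_{L^p}\lesssim\ell^{1/p}\quad(1\le p<\infty)
$$

*and has the following property. If (2.2) is run on $E_{NN}$ with $1\le k\le d-1$, $0<h\le c\ell$ and $0\le\theta_n\le\bar\theta$, and all $x^{(n)},w^{(n)}$ lie in $\Omega$, then the iterates cannot visit both $\{E\le E_0-\ell\}$ and $\{E\ge E_0+\ell\}$.*

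**Proof.** Choose $\psi\in C_c^\infty(-1,1)$ with $\psi''=\pm1$ on intervals $J_\pm$ of positive length. Let $E_{NN}$ approximate

$$
E+M\ell^2\psi\big((E-E_0)/\ell\big)
$$

within $\ell^2$ in $C^3(\overline\Omega)$, where $M$ is a large constant. The norm bounds follow because $\{|E-E_0|\le\ell\}\cap\Omega$ has volume $O(\ell)$.

On the layers $L_\pm=\{E\in E_0+\ell J_\pm\}$,

$$
\nabla E_{NN}=g+O(M\ell),\qquad\nabla^2E_{NN}=\pm Mgg^\top+\nabla^2E+O(M\ell).
$$

Fix $M$ large and then take $\ell$ small. On $L_+$ the largest eigenvalue is simple, and its eigenvector is within $O(1/M)$ of $\pm g/|g|$. Since $k\le d-1$, this eigenvector lies in the kernel of the spectral projection $P$. On $L_-$ the same description holds for the smallest eigenvalue, whose eigenvector lies in the range of $P$. Hence, for some $c_1>0$,

$$
\pm\, g\cdot(2P-I)\nabla E_{NN}\le-c_1\qquad\text{on }L_\pm .
$$

All steps have length $O(h)$ because $\bar\theta<1$. Let $\Delta_n=E(x^{(n+1)})-E(x^{(n)})$. The Hessians are bounded independently of $\ell$, so for $x^{(n)}\in L_+$ and $h$ small,

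$$
\Delta_n\le\theta_n\Delta_{n-1}-c_1h+O(h^2)\le\bar\theta\max\{\Delta_{n-1},0\}.
$$

The energy gained during one stay in $L_+$, including the entering and leaving steps, is thus $O(h)$. For small $c$ this is less than $\ell|J_+|$, so $L_+$ cannot be crossed upward. In the same way, $L_-$ cannot be crossed downward. ∎

The theorem covers the plain scheme, the heavy-ball scheme, and Nesterov's scheme with fixed restarts.

Suppose that $E$ has finitely many critical points in $\overline\Omega$, all interior and nondegenerate. Place one barrier between each pair of consecutive critical values. Near every critical point the error is $O(\ell^2)$ in $C^3$, so the local theory of [12] applies. Nevertheless, no search covered by Theorem 4.3 connects critical points of different energies. For the same networks $A$ is bounded and $\eta\to0$, so Corollary 3.9 shows that (2.1) recovers its true connections with probability tending to one.

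## 5. Conclusions

A loss containing only energies and forces controls the search paths of NN-HiSD, provided that the directions relax at a finite rate, the initial position and directions are randomized, and the Hessian error does not grow too fast. The worst-case mean error is $A\eta^{1/3}$, up to an arbitrarily small loss in the exponent. Exact eigenvectors admit no such guarantee at small step sizes, even when the surrogate converges in $H^2$.

Our upper bound concerns continuous time, a finite horizon, and the $L^2$ loss rather than its empirical version. Its constant depends on the dimension and the relaxation parameters. For a fixed network, it passes to any convergent discretization of (2.1) as the step tends to zero. We have not proved a bound for step sizes independent of the network, nor removed the factor $\eta^{-\varepsilon}$.

## References

[1] A. P. Calderón and R. Vaillancourt, *On the boundedness of pseudo-differential operators*, J. Math. Soc. Japan, 23 (1971), pp. 374–378.

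[2] R. Catellier and M. Gubinelli, *Averaging along irregular curves and regularisation of ODEs*, Stochastic Process. Appl., 126 (2016), pp. 2323–2366.

[3] N. Champagnat and P.-E. Jabin, *Well posedness in any dimension for Hamiltonian flows with non BV force terms*, Comm. Partial Differential Equations, 35 (2010), pp. 786–816.

[4] B. V. Chirikov, *A universal instability of many-dimensional oscillator systems*, Phys. Rep., 52 (1979), pp. 263–379.

[5] R. J. DiPerna and P.-L. Lions, *Global weak solutions of Vlasov–Maxwell systems*, Comm. Pure Appl. Math., 42 (1989), pp. 729–757.

[6] Q. Du and B. Shi, *Convergence analysis of the discrete constrained saddle dynamics and their momentum variants*, arXiv:2601.22341, 2026.

[7] W. E and X. Zhou, *The gentlest ascent dynamics*, Nonlinearity, 24 (2011), pp. 1831–1842.

[8] F. Golse, P.-L. Lions, B. Perthame, and R. Sentis, *Regularity of the moments of the solution of a transport equation*, J. Funct. Anal., 76 (1988), pp. 110–125.

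[9] S. Gu, H. Wang, and X. Zhou, *Active learning for saddle point calculation*, J. Sci. Comput., 93 (2022), 78.

[10] K. Hornik, *Approximation capabilities of multilayer feedforward networks*, Neural Networks, 4 (1991), pp. 251–257.

[11] A. Levitt and C. Ortner, *Convergence and cycling in walker-type saddle search algorithms*, SIAM J. Numer. Anal., 55 (2017), pp. 2204–2227.

[12] Y. Liu, L. Zhang, and J. Zhao, *Neural network-based high-index saddle dynamics method for searching saddle points and solution landscape*, arXiv:2411.16200, 2024.

[13] Y. Luo, X. Zheng, X. Cheng, and L. Zhang, *Convergence analysis of discrete high-index saddle dynamics*, SIAM J. Numer. Anal., 60 (2022), pp. 2731–2750.

[14] J. Marks, J. Vandezande, and J. Gomes, *Reliable and efficient automated transition-state searches with machine-learned interatomic potentials*, arXiv:2604.00405, 2026.

[15] B. Shi, L. Zhang, X. Zheng, and S. Zhu, *Asymptotic stability of high-index saddle dynamics*, arXiv:2611.09049, 2026.

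[16] J. Yin, Y. Wang, J. Z. Y. Chen, P. Zhang, and L. Zhang, *Construction of a pathway map on a complicated energy landscape*, Phys. Rev. Lett., 124 (2020), 090601.

[17] J. Yin, L. Zhang, and P. Zhang, *High-index optimization-based shrinking dimer method for finding high-index saddle points*, SIAM J. Sci. Comput., 41 (2019), pp. A3576–A3595.

[18] L. Zhang, P. Zhang, and X. Zheng, *A model-free shrinking-dimer saddle dynamics for finding saddle point and solution landscape*, arXiv:2212.14328.

[19] L. Zhang, P. Zhang, and X. Zheng, *Probabilistic error estimate for numerical discretization of high-index saddle dynamics with inaccurate models*, Ann. Appl. Math., 40 (2024), pp. 1–20.
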